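# You Can't Guard What You Haven't Found: A Short Proof of a Corrected Regret Bound for Green Security Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wildlife patrols must be planned with few rangers and little reliable information about poachers. The online planner MINION-sm of Gholami et al. (AAMAS 2019) was published with a four-term regret bound and a rate that is only logarithmic in the number of park locations. That theorem is false as stated, so it cannot be proved at full strength. This paper makes three contributions. (I) We give a short, self-contained proof of the four-term bound for the unchanged algorithm, under one added hypothesis that limits the learning rate in terms of the exploration probability. The fourth term turns out to be unnecessary. (II) We recover the published rate, up to an additive term nearly linear in the number of targets, with a different planner. (III) We show that no defender achieves the published rate, and that on star-shaped parks with polynomially long horizons our rate for MINION-sm is tight up to logarithmic factors.

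## KEYWORDS

Green Security Games; Semi-Bandits; Follow the Perturbed Leader; Geometric Resampling; Regret Bounds

## 1 INTRODUCTION

Rangers learn about poaching only in the places they visit. Green Security Games (GSGs) model this as a repeated game in which a defender chooses a route and observes the attacks along it. Gholami et al. [8] proposed MINION-sm for this game. Suppose there are $L$ locations, $T$ time steps per patrol, $M$ poachers and $D$ rounds, and write

$$N=LT,\qquad m=\min\{M,T\}.$$

The algorithm has a learning rate $\eta$, an exploration probability $\gamma$ and a resampling cap $W$. The main theorem of [8], their Theorem 4.1, asserts that its regret satisfies

$$R_D\le \gamma MD+2DTe^{-W\gamma/N}+\frac{T(\log N+1)}{\eta}+\eta MDm. \tag{1}$$

It then tunes the parameters to conclude that

$$R_D=O\big(\sqrt{TMDm\log N}\big). \tag{2}$$

Both statements are false in general. A poacher who always attacks one hidden target must first be found. This can take order $L$ rounds, whereas (2) is logarithmic in $L$. For example, there is a park with $L=D=1000$ where the tuned right side of (1) is below 386 and every defender has worst-case regret above 499.

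We therefore prove a corrected theorem and measure how far it can be improved.

First, we prove (1), without its last term, whenever $\eta mN\le\gamma$ (Theorem 4.1). The proof uses one application of convexity, the tail of an exponential variable and the generating function of a geometric variable. After tuning, it gives regret $O(mT\sqrt{LD\log N})$. This confirms that MINION-sm can achieve $\sqrt D$ regret, but it is weaker than (2) by a factor $\sqrt{Nm/M}$. The tuning in [8] does not satisfy our hypothesis.

Second, we show that a regularized planner has regret $O(\sqrt{TMD\log L}+N\log(ND))$ (Theorem 4.2). Its leading term is at most (2).

Finally, Section 5 gives the counterexample. It also shows that no tuning of MINION-sm attains (2), even with an additive term polynomial in $L$ and $\log D$.

## 2 RELATED WORK

In repeated security games, the closest work is [8] and its predecessor FPL-UE, due to Xu et al. [13]. The proof of (1) in [8] is a sketch that refers to [13]. We have not checked the proof in [13], and we use no result from either paper.

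Among perturbation methods, exponential noise was analyzed by Kalai and Vempala [9] and applied to bandits by Kujala and Elomaa [10]. Geometric resampling and the formula for its bias are due to Neu and Bartók [11], who work with losses rather than rewards. Our potential function comes from Abernethy et al. [1], and Step 1 of our main proof is an integrated form of the hazard-rate argument in [2]. Our hypothesis, and the idea of comparing the growth of a potential with the reward collected, follow the analysis of Exp3 by Auer et al. [4]. What we add is Step 2, which splits the update of a route into updates of single targets and cancels the resampling cost against the exploration. It needs no estimate of the correlations between targets.

For sparse rewards, Bubeck et al. [5] observed that uniform exploration destroys the benefit of sparsity. They introduced the regularizer of Section 4.2 for multi-armed bandits. Erez and Koren [7] extended their approach to semi-bandits, with an additive term proportional to the number of policies, which here would be the number of routes. Theorem 4.2 instead applies the regularizer to coverage probabilities, as in [3, 12], and should be read as an adaptation of these works. The hidden-target argument of Section 5.1 is folklore, and a similar additive term appears in [6].

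## 3 PROBLEM FORMULATION

**Game Description.** We use the game of [8], with $L,T\ge2$ and $M\ge1$. A target is a pair of a location and a time step. In round $d$ the attacker chooses a reward vector $r_d$ with entries in $[0,1]$, at most $M$ of them nonzero. This choice may depend on everything that happened before round $d$. The defender simultaneously chooses a route $v_d$, earns $v_d\cdot r_d$, and observes $r_{d,i}$ for the targets $i$ on that route.

**Defender's Spatio-Temporal Constraints.** A route starts and ends at the patrol post and covers one target per time step. At each step it stays put or moves to a neighboring location. We identify routes with their indicator vectors and call the set of routes $\mathcal V$. Targets on no route earn nothing and cannot be explored, so we delete them. At most $N$ targets remain. Every route satisfies $v\cdot r_d\le m$.

**Defender's Objective.** The regret is

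$$R_D=\max_{v\in\mathcal V}\ \mathbb E\sum_{d=1}^D (v-v_d)\cdot r_d .$$

For attacks fixed in advance, this is exactly the definition in [8]. For adaptive attacks the comparator's reward is random, and we take its expectation, as is standard. Our upper bounds allow adaptive attackers. Our lower bounds use attacks fixed in advance. Logarithms are natural, and $e_i$ denotes the $i$-th unit vector.

## 4 PATROL ROUTE PLANNING WITH CORRECTED GUARANTEES

### 4.1 Planner I: MINION-sm

We restate the algorithm of [8], writing $x_d$ for its cumulative reward estimate.

> **Algorithm 1: MINION-sm.** Parameters: $\eta>0$, $\gamma\in[0,1]$, and an integer $W\ge1$. Set $x_1=0$. In round $d$:
>
> 1. Draw $z$ with independent exponential coordinates of rate $\eta$. With probability $1-\gamma$, let $v_d$ be the *leader*, the route maximizing $v\cdot(x_d+z)$. Otherwise pick a target uniformly and let $v_d$ maximize $v\cdot z$ among the routes through it.
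> 2. Play $v_d$.
> 3. Simulate line 1 independently $W$ times. Let $K_{d,i}$ be the index of the first simulation that covers $i$, or $W$ if none does.
> 4. Set $x_{d+1,i}=x_{d,i}+K_{d,i}v_{d,i}r_{d,i}$ for every $i$.

Condition on the past and on $r_d$. Let $q_i$ be the probability that the leader covers $i$, and $p_i$ the probability that $v_d$ covers $i$. Then

$$p_i\ge(1-\gamma)q_i+\gamma/N. \tag{3}$$

The count $K_{d,i}$ is independent of $v_d$. It is a geometric variable with success probability $p_i$, capped at $W$. Hence

$$\mathbb E[K_{d,i}v_{d,i}]=p_i\sum_{k=0}^{W-1}(1-p_i)^k=1-(1-p_i)^W\in\big[1-e^{-W\gamma/N},\,1\big]. \tag{4}$$

**Theorem 4.1.** *If $\eta mN\le\gamma$, then MINION-sm satisfies*

$$R_D\le \gamma mD+mDe^{-W\gamma/N}+\frac{T(\log N+1)}{\eta}.$$

*In particular, (1) holds for these parameters. If $D\ge T^2L(\log N+1)$, then taking*

$$\eta=\frac1m\sqrt{\frac{\log N+1}{LD}},\qquad \gamma=\eta mN,\qquad W=\Big\lceil \frac N\gamma\log(DT)\Big\rceil$$

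*gives $R_D\le 2mT\sqrt{LD(\log N+1)}+1$.*

For smaller $D$, the last bound already follows from $R_D\le mD$.

**Proof.** We use the convex potential

$$\Phi(x)=\mathbb E_z\max_{v\in\mathcal V}v\cdot(x+z).$$

In Steps 1 and 2 we fix a round, condition on the past and on $r_d$, and drop the index $d$.

*Step 1: raising one target.* Fix all coordinates of $z$ except $z_i$. The maximum then has the form $\max\{A+z_i,B\}$, where $B=-\infty$ if every route covers $i$. Put $\theta=B-A$. Up to ties, which have probability zero, the leader covers $i$ exactly when $z_i>\theta$.

Raising $x_i$ by $s\ge0$ raises the maximum by $\int_0^s\mathbf 1[z_i>\theta-t]\,dt$. Since $z_i$ is exponential, $\Pr(z_i>\theta-t)\le e^{\eta t}\Pr(z_i>\theta)$. Integrating over $t$ and averaging over the other coordinates gives

$$\Phi(x+se_i)-\Phi(x)\le q_i\,\frac{e^{\eta s}-1}{\eta}. \tag{5}$$

*Step 2: one round.* Condition also on the route $v$ that is played. The weights $v_ir_i/m$ sum to at most 1. So the updated estimate $x'$ is a convex combination of $x$ and the points $x+mK_ie_i$, with these weights on the latter. Put $a=\eta m$. By convexity and (5),

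$$\Phi(x')-\Phi(x)\le\sum_i\frac{v_ir_i}{m}\big(\Phi(x+mK_ie_i)-\Phi(x)\big)\le\sum_i v_ir_i\,q_i\,\frac{e^{aK_i}-1}{a}.$$

Let $b=1-e^{-a}$. The hypothesis gives $b<a\le\gamma/N$, so (3) gives $p_i-b>(1-\gamma)q_i\ge0$. An uncapped geometric variable $K$ with success probability $p_i$ has

$$\mathbb E\,e^{aK}=\frac{p_ie^a}{1-(1-p_i)e^a}=\frac{p_i}{p_i-b},$$

and capping only lowers this. Therefore

$$(1-\gamma)q_i\,\mathbb E\big[e^{aK_i}-1\big]\le(1-\gamma)q_i\,\frac{b}{p_i-b}\le a.$$

Substituting, we obtain

$$(1-\gamma)\,\mathbb E\big[\Phi(x')-\Phi(x)\big]\le v\cdot r. \tag{6}$$

*Step 3: summing over rounds.* Fix a route $v$. Put $G=\mathbb E\sum_d v\cdot r_d\le mD$ and $\delta=e^{-W\gamma/N}$. Since $z\ge0$, equation (4) gives

$$\mathbb E\,\Phi(x_{D+1})\ge\mathbb E[v\cdot x_{D+1}]\ge(1-\delta)G.$$

The maximum of at most $N$ independent exponentials of rate $\eta$ has mean at most $(1+\frac12+\dots+\frac1N)/\eta$. So $0\le\Phi(0)\le T(\log N+1)/\eta$. Summing (6) yields

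$$\mathbb E\sum_d v_d\cdot r_d\ge(1-\gamma)(1-\delta)G-\Phi(0)\ge G-(\gamma+\delta)mD-\frac{T(\log N+1)}{\eta}.$$

This is the first claim. Under the stated tuning $\gamma\le1$, the first and third terms of the bound each equal $mT\sqrt{LD(\log N+1)}$, and the second is at most 1. ∎

### 4.2 Planner II: Patrol planning with a barrier

Theorem 5.2 below shows that approaching (2) requires a different algorithm. Let $\mathcal P$ be the convex hull of $\mathcal V$. Using the regularizer of [5], define

$$\psi(p)=\sum_i\Big(\frac{p_i\log p_i}{\eta}-4\log p_i\Big),\qquad \Psi(x)=\max_{p\in\mathcal P}\{p\cdot x-\psi(p)\},$$

with $\psi(p)=+\infty$ if some $p_i=0$. Choose one route through each target, and let $u$ be the average of these routes. Then $u_i\ge1/N$ for all $i$, so the maximum is attained at a point with positive coordinates.

> **Algorithm 2: The barrier planner.** Parameter: $\eta>0$. Set $x_1=0$. In round $d$:
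>
> 1. Let $p_d$ attain the maximum in $\Psi(x_d)$.
> 2. Play a random route $v_d$ with mean $p_d$.
> 3. Set $x_{d+1,i}=x_{d,i}+v_{d,i}r_{d,i}/p_{d,i}$ for every $i$.

Line 1 is a convex program over unit flows in the time-unrolled graph, and we analyze its exact solution. For line 2, walk from the post and choose each outgoing edge in proportion to its flow.

**Theorem 4.2.** *For every $\eta>0$, the barrier planner satisfies*

$$R_D\le\frac{T\log L}{\eta}+\eta MD+4N\log(ND)+m.$$

*Taking $\eta=\sqrt{T\log L/(MD)}$ gives $R_D\le2\sqrt{TMD\log L}+4N\log(ND)+m$.*

**Proof.** Fix a round and write $p=p_d$, $g_i=v_{d,i}r_{d,i}\in[0,1]$ and $p_{d+1,i}=(1+s_i)p_i$. The Bregman divergence $\psi(p_{d+1})-\psi(p)-\nabla\psi(p)\cdot(p_{d+1}-p)$ equals $\sum_iB_i$, where

$$B_i=\frac{p_i}{\eta}\big((1+s_i)\log(1+s_i)-s_i\big)+4\big(s_i-\log(1+s_i)\big)\ge0.$$

Optimality of $p$ gives $(x_d-\nabla\psi(p))\cdot(p_{d+1}-p)\le0$. Equivalently, $p_{d+1}\cdot x_d-\psi(p_{d+1})\le\Psi(x_d)-\sum_iB_i$. Adding $p_{d+1}\cdot(x_{d+1}-x_d)=\sum_i(1+s_i)g_i$ to both sides gives

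$$\Psi(x_{d+1})-\Psi(x_d)\le v_d\cdot r_d+\sum_i(s_ig_i-B_i). \tag{7}$$

We claim that $s_ig_i-B_i\le\eta g_i^2/p_i$. This is clear if $s_i\le0$. For $s_i>0$, the two brackets in $B_i$ are the integrals over $[0,s_i]$ of $\log(1+t)$ and $t/(1+t)$. Both integrands are at least $t/(1+s_i)$, so

$$B_i\ge\Big(\frac{p_i}\eta+4\Big)\frac{s_i^2}{2(1+s_i)}.$$

If $s_i\ge1$, then $B_i\ge s_i\ge s_ig_i$. If $0<s_i<1$, then $s_ig_i-B_i\le s_ig_i-p_is_i^2/(4\eta)\le\eta g_i^2/p_i$. This proves the claim.

The sum in (7) thus has conditional expectation at most $\eta\sum_ir_{d,i}^2\le\eta M$. Summing over rounds,

$$\mathbb E\sum_dv_d\cdot r_d\ge\mathbb E\,\Psi(x_{D+1})-\Psi(0)-\eta MD.$$

At each time step, the coordinates of a point of $\mathcal P$ form a probability vector on at most $L$ targets. Hence $\Psi(0)\le T\log L/\eta$.

Finally, fix a route $v$ and put $w=(1-1/D)v+u/D$. Since $1/(ND)\le w_i\le1$, we have $\psi(w)\le4N\log(ND)$. The reward estimates are unbiased, so

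$$\mathbb E\,\Psi(x_{D+1})\ge\mathbb E[w\cdot x_{D+1}]-\psi(w)\ge\mathbb E\sum_dv\cdot r_d-m-4N\log(ND).$$

Combining these bounds proves the theorem. ∎

## 5 EVALUATION OF THE BOUNDS

We now compare the guarantees with lower bounds. All attacks in this section have reward 1. The *star park* has $T=3$ and every location adjacent to the post. It has $L$ routes, which we name by their middle targets $1,\dots,L$.

### 5.1 The published bounds are false

**Proposition 5.1.** *Suppose that some time step has $n$ targets lying on routes, and that $D\ge n$. For every defender there is a target such that attacking it alone in every round forces $R_D\ge(n-1)/2$.*

**Proof.** Fix the defender's random choices and record the routes it plays when there are no attacks. Now attack a target $j$, chosen uniformly among the $n$. The defender's observations are unchanged until it first covers $j$. So it can cover $j$ in round $d$ only if one of the first $d$ recorded routes does, which has probability at most $d/n$.

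A fixed route through $j$ earns 1 in every round. The regret averaged over $j$ is therefore at least $\sum_{d=1}^n(1-d/n)=(n-1)/2$. ∎

**Counterexamples.** Take the star park with $M=1$ and $D=L$. The regret is at least $(L-1)/2$, while (2) is $O(\sqrt{L\log L})$.

The explicit inequality (1) fails as well. The parameters in [8] are

$$\eta=\sqrt{\frac{T(\log N+1)}{MDm}},\qquad\gamma=\sqrt{\frac T{MD}},\qquad W=\big\lceil L\sqrt{TMD}\log(DT)\big\rceil .$$

At $L=D=1000$, the four terms of (1) are at most $54.8$, $2$, $164.4$ and $164.4$. Their sum is below 386, but the regret is at least 499.5.

Grid parks give counterexamples too. Take a $T\times T$ grid with $T$ odd and the post at its center. The middle time step has $n=(T^2+1)/2$ targets on routes. With $M=1$ and $D=n$, the regret is at least $(T^2-1)/4$, while (2) is $O(T^{3/2}\sqrt{\log T})$.

Proposition 5.1 applies to every defender, so it has two further consequences. The additive term in Theorem 4.2 cannot be removed. The guarantee for the hybrid planner MINION (Theorem 4.2 of [8]) also fails, because it implies (2). Here the machine-learning model is fixed in advance, and MINION's initial exploratory patrols count as rounds.

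### 5.2 No tuning of MINION-sm attains the published rate

The counterexamples above use short horizons. The next result covers longer ones.

**Theorem 5.2.** *Consider the star park with $M=1$ and $D\ge9$. For every choice of $\eta,\gamma,W$, some attack sequence fixed in advance forces MINION-sm to have*

$$R_D\ge\frac1{100}\min\Big\{\sqrt{\frac{LD}{\log D}},\ \frac D{\log D}\Big\}.$$

**Proof.** Let $R$ be the largest regret over such sequences. We may assume that $R<D/(100\log D)$. By symmetry, an exploration step plays a uniformly random route.

First attack target 1 in every round. The regret is the expected number of rounds in which this target is missed. Exploration misses it with probability at least $1/2$. The leader misses it with probability at least $\Pr(z_2>z_1+x_{d,1})=\frac12e^{-\eta x_{d,1}}$. By (4), $\mathbb E\,x_{d,1}\le d-1$. Using Jensen's inequality for the second bound below, we get

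$$R\ge\frac{\gamma D}2,\qquad R\ge\frac12\sum_{d=1}^De^{-\eta(d-1)}\ge\frac16\min\{D,1/\eta\}.$$

Thus $\gamma\le2R/D$, $R\ge1/2$ and $\eta\ge1/(6R)$. Put $\tau=\lceil24R\log D\rceil$. Then $\tau\le25R\log D<D/4$ and $e^{-\eta\tau/2}\le D^{-2}$.

Now attack target 1 for $\tau$ rounds, then target 2 for $3\tau$ rounds, and then stop attacking. The first phase has at most $R$ misses in expectation. By Markov's inequality, it has more than $\tau/2$ misses with probability at most $2R/\tau\le1/12$. Otherwise the estimate of target 1 reaches $\tau/2$, because each hit adds at least 1.

During the second phase, the estimates do not change until target 2 is covered. If the estimate of target 1 has reached $\tau/2$, each round until then covers target 2 with probability at most $\gamma/L+e^{-\eta\tau/2}$. So the probability $\pi$ that target 2 is ever covered in this phase satisfies

$$\pi\le\frac1{12}+3\tau\Big(\frac{2R}{DL}+\frac1{D^2}\Big)\le\frac16+\frac{6\tau R}{DL}.$$

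Route 2 earns $3\tau$, while the defender earns at most $\tau+3\tau\pi$ in expectation. Hence $2\tau-3\tau\pi\le R\le\tau/2$, and so $\pi\ge1/2$. It follows that $\tau R\ge DL/18$. Since $\tau\le25R\log D$, we conclude that $R^2\ge DL/(450\log D)$. ∎

Take $D=L^k$ for a fixed integer $k\ge2$, and let $L$ grow. Theorem 5.2 then matches the upper bound $6\sqrt{LD(\log 3L+1)}+1$ of Theorem 4.1 within a factor $O(\log L)$. Because $k$ is arbitrary, adding a fixed polynomial in $L$ and $\log D$ to (2) does not make it true for MINION-sm.

## 6 CONCLUSION

The regret theorem published for MINION-sm overlooks the cost of finding a hidden target and is false as stated. Under the hypothesis $\eta mN\le\gamma$, its four-term inequality holds in a stronger form and follows from the one-round estimate (6). The resulting $\sqrt L$ dependence is intrinsic to the algorithm, while a barrier planner attains the published rate up to an additive $O(N\log(ND))$. We have not determined the optimal dependence of MINION-sm's regret on $M$ and $T$, or its behavior under the original tuning as $D\to\infty$ in a fixed park.
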